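# Branching and entropy of strongly interacting stationary Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ay and Wennekers proved that a Markov chain of $N$ binary units which locally maximizes stochastic interaction, without constraints, has conditional entropy at most $\ln(N+1)$. Their simulations use a smaller class, the stationary chains with parallel update. We ask how random a local maximizer in that class can be. It has at most $2N$ branching states of positive probability, and this number is attained for large $N$. Its entropy rate, however, can be linear in $N$: the supremum is $\frac N2\ln 2+o(1)$, half the entropy rate of pure noise. If only stationarity is imposed, the supremum is $\frac12\ln N+O(1)$. We also give explicit local maximizers in the parallel class that have a state with exponentially many successors, although their interaction is exponentially close to the global maximum.

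## 1 Introduction

Since Linsker's infomax principle [8], the maximization of information measures has been studied as a source of structure in neural systems. Ay [2] introduced a measure for recurrent dynamics, the *stochastic interaction*. It is the divergence of a Markov chain from the chains whose units evolve separately. If $X$ and $X'$ are consecutive states of $N$ units, it equals

$$I=\sum_{\nu=1}^N H(X'_\nu\,|\,X_\nu)-H(X'\,|\,X).$$

The same quantity has recently been studied as a distance to independence [5].

Ay and Wennekers [4, Theorem 3.2 and Corollary 3.3] showed that maximizing $I$ produces nearly deterministic dynamics. Suppose the units are binary, and the distribution of $X$ and the transition kernel are varied freely. Then at a local maximizer every state of positive probability has at most $N+1$ successors, so that $H(X'|X)\le\ln(N+1)$. This extends the support bounds for maximizers of the divergence from an exponential family [1, 9]; see [3, 11] for further results on those maximizers. Nearly deterministic dynamics were later found for systems with input as well [14].

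The simulations in [4] impose two constraints that the theorem does not cover. The distribution of $X$ is *stationary*, and the update is *parallel*, meaning that the units choose their next states independently given $X$. These constraints are natural for a network of noisy neurons. The computed systems, all with fewer than ten units, were even more deterministic than the theorem suggests: no recurrent state was seen to have more than two successors. We know of no later work that determines how much randomness these constraints allow.

The present paper answers that question for binary units. One form of determinism holds: at most $2N$ states of positive probability branch at all. The logarithmic entropy bound fails. A branching state can have all $2^N$ states as successors, and the largest entropy rate of a local maximizer is $\frac N2\ln2$, up to an error that tends to zero.

Our bound on the number of branching states combines the convexity argument of [1, 4] with a dimension count for stationary flows. Such a count underlies Ross's theorem that a unichain decision process with $k$ constraints has an optimal policy randomizing in at most $k$ states [12]. The parallel class is not convex, so we work on convex slices of it, as Montúfar, Ghazi-Zahedi and Ay do for partially observed control [10]. Most of the work lies in constructing local maximizers that attain the bounds.

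Section 2 fixes the notation, and Section 3 states the results. Section 4 contains the constructions, and Section 5 discusses their scope. Two longer proofs are given in Appendix A.

## 2 Preliminaries

### 2.1 Stationary and Parallel Chains

Let $\Omega=\{0,1\}^N$. For a Markov kernel $K$ on $\Omega$, we write $K_x=K(\cdot\,|\,x)$ for its rows. The set of pairs $(p,K)$ in which $p$ is a stationary distribution of $K$ is denoted by $\mathrm{SMC}$. The subset $\mathrm{SMC}_{\rm par}$ consists of the pairs whose kernel is *parallel*:

$$K(y\,|\,x)=\prod_{\nu=1}^N K^{(\nu)}(y_\nu\,|\,x).$$

Both sets carry the Euclidean topology. For $\theta\in[0,1]^n$, let $\mu_\theta$ be the product distribution on $\{0,1\}^n$ under which coordinate $\nu$ equals $1$ with probability $\theta_\nu$.

The *successors* of $x$ are the elements of $\operatorname{supp}K_x$, and $d(x)$ is their number. A *branching state* is a state $x\in\operatorname{supp}p$ with $d(x)\ge2$. A *closed class* always means a closed communicating class.

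### 2.2 Entropy and Interaction

Put $\varphi(u)=-u\ln u$ and $\eta(u)=\varphi(u)+\varphi(1-u)$, and let $H$ denote Shannon entropy. For a distribution $Q$ of a pair, let $G(Q)$ be the conditional entropy of the second component given the first.

The *edge measure* of $(p,K)$ is $P(x,y)=p(x)K(y|x)$. Its image under $(x,y)\mapsto(x_\nu,y_\nu)$ is $P_\nu$. The entropy rate and the interaction are

$$H(p,K)=G(P)=\sum_xp(x)H(K_x),\qquad I(p,K)=\sum_\nu G(P_\nu)-G(P).\tag{1}$$

By stationarity, the two marginals of $P_\nu$ agree. In the spin variables $\sigma=2x_\nu-1$ and $\sigma'=2y_\nu-1$, we therefore have

$$P_\nu=\tfrac14(1+m_\nu\sigma+m_\nu\sigma'+c_\nu\sigma\sigma'),$$

where $m_\nu$ is the mean of $\sigma$ and $c_\nu$ is the mean of $\sigma\sigma'$. Taylor expansion gives

$$G(P_\nu)=\ln2-\tfrac12(m_\nu^2+c_\nu^2)+O(|m_\nu|^3+|c_\nu|^3).\tag{2}$$

The maximum $\ln 2$ is attained only at $m_\nu=c_\nu=0$. By compactness, there are absolute constants $C_1,C_2>0$ with

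$$C_1(m_\nu^2+c_\nu^2)\le\ln2-G(P_\nu)\le C_2(m_\nu^2+c_\nu^2).\tag{3}$$

For $k\ge2$, a *de Bruijn sequence* of order $k$ is a cyclic binary sequence $(e_t)$ of length $2^k$ that contains each word of length $k$ exactly once. Such sequences exist for every $k$ [6]. We call the deterministic cycle through the states $(e_t,\dots,e_{t+k-1})$ a *clock* of $k$ units. Each of its units has uniform $P_\nu$. Taking $k=N\ge2$ shows that the global maximum of $I$ is $N\ln2$ in both classes. By (1), global maximizers have entropy rate zero.

## 3 Branching and Entropy of Local Maximizers

The bound in [4] concerns each state separately. For stationary chains there is a bound for the whole transition graph.

**THEOREM 3.1.**

(i) *If $(p,K)$ locally maximizes $I$ in $\mathrm{SMC}$, then*
$$\sum_{x\in\operatorname{supp}p}(d(x)-1)\le2N.$$

(ii) *If $(p,K)$ locally maximizes $I$ in $\mathrm{SMC}_{\rm par}$, then it has at most $2N$ branching states.*

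(iii) *Both bounds are attained for all sufficiently large $N$.*

Parts (i) and (ii) are proved in Appendix A, and part (iii) in Section 4.3. Let $h(N)$ and $h_{\rm par}(N)$ be the suprema of $H(p,K)$ over the local maximizers of $I$ in $\mathrm{SMC}$ and in $\mathrm{SMC}_{\rm par}$, respectively.

**COROLLARY 3.2.** *For every $N$,*
$$h(N)\le\ln\frac{1+\sqrt{1+8N}}2,\qquad h_{\rm par}(N)\le\ln\left(2^{N/2}+2N\right).$$

PROOF. Suppose that $v$ is a positive function on $\operatorname{supp}p$ with $\sum_{y\in\operatorname{supp}K_x}v(y)\le\rho\,v(x)$ for every $x\in\operatorname{supp}p$. Jensen's inequality gives
$$H(K_x)+\sum_yK_x(y)\ln v(y)\le\ln\rho+\ln v(x).$$
Averaging over the stationary distribution yields $H(p,K)\le\ln\rho$.

For the first bound, let $\rho>1$ solve $\rho^2-\rho=2N$, and take $v(x)=\rho+d(x)-1$. By Theorem 3.1(i), the sum over the successors of $x$ is at most $\rho\,d(x)+2N=\rho\,v(x)$. This is a variant of Stanley's bound on the spectral radius of a graph [13].

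For the second, let $\rho=2^{N/2}+2N$. Take $v=\rho$ at branching states and $v=1$ elsewhere. At a nonbranching state the sum is at most $\rho$. At a branching state it is at most $2N\rho+2^N\le\rho^2$. ∎

The main theorem says that the first bound is sharp up to a constant, and the second up to a vanishing error.

**THEOREM 3.3.**

(i) *For $N\ge36$, one has $h(N)\ge\frac12\ln N-\ln4$. Hence $h(N)=\frac12\ln N+O(1)$.*

(ii) *For all sufficiently large $N$, there is an irreducible local maximizer of $I$ in $\mathrm{SMC}_{\rm par}$ with exactly two branching states, each having $2^N$ successors, and with*
$$H(p,K)\ge\frac N2\ln2-O\!\left(\frac{\ln^3N}{\sqrt N}\right).$$
*Hence*
$$h_{\rm par}(N)=\frac N2\ln2+o(1).$$

Part (i) is proved in Section 4.4. Part (ii) is outlined in Section 4.5 and proved in Appendix A. Heavy branching also occurs at local maxima of nearly optimal value.

**THEOREM 3.4.** *For $2\le k<N$, there is a local maximizer of $I$ in $\mathrm{SMC}_{\rm par}$ whose only branching state has $2^{N-k}$ successors, and for which*
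$$H(p,K)=\frac{N-k}{2^k}\ln2,\qquad I(p,K)=N\ln2-H(p,K).$$

These chains are explicit (Section 4.2). For $k=2$, there are four successors when $N=4$. There are eight when $N=5$, which already exceeds $N+1$, and the entropy rate exceeds $\ln(N+1)$ for $N\ge20$. For $k=\lceil N/2\rceil$, there are $2^{\lfloor N/2\rfloor}$ successors, while $I$ is within $N2^{-N/2}$ of its global maximum.

## 4 Constructions

### 4.1 Transitions of Probability Zero

Opening a new transition with probability $\varepsilon$ adds entropy of order $\varepsilon\ln(1/\varepsilon)$. If all $P_\nu$ are strictly positive, the marginal entropies change only by $O(\varepsilon)$. This allows us to optimize on a fixed transition graph.

**LEMMA 4.1.** *Let $\mathcal M$ be $\mathrm{SMC}$ or $\mathrm{SMC}_{\rm par}$, and let $(p,K)\in\mathcal M$. Assume that $K$ has exactly one closed class $S$ and that every $P_\nu$ is strictly positive. Assume also that $(p,K)$ locally maximizes $I$ among those $(q,L)\in\mathcal M$ with $\operatorname{supp}L_x=\operatorname{supp}K_x$ for all $x\in S$. Then it locally maximizes $I$ in $\mathcal M$.*

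PROOF. The eigenvalue $1$ of $K$ is simple. Every kernel $L$ near $K$ therefore has a unique stationary distribution $p_L$, which depends smoothly on $L$. Near $K$, we have $p_L\ge c>0$ on $S$, and the sum of the marginal entropies in (1) is Lipschitz in $L$.

Let $(p_L,L)\in\mathcal M$ be near $(p,K)$. For $x\in S$, let $\varepsilon_x$ be the mass of $L_x$ outside $\operatorname{supp}K_x$, and let $\bar L_x$ be $L_x$ conditioned on $\operatorname{supp}K_x$. For $x\notin S$, put $\bar L_x=L_x$. In the parallel case $\operatorname{supp}K_x$ is a product set, so $\bar L$ is parallel as well.

With $\varepsilon=\sum_{x\in S}\varepsilon_x$, both $L-\bar L$ and $p_L-p_{\bar L}$ are $O(\varepsilon)$. The distribution $p_{\bar L}$ is supported on $S$, and for $x\in S$,
$$H(L_x)\ge\varphi(\varepsilon_x)+(1-\varepsilon_x)H(\bar L_x).$$
Thus, for a constant $C$ independent of $L$,
$$I(p_L,L)\le I(p_{\bar L},\bar L)+C\varepsilon-c\sum_{x\in S}\varphi(\varepsilon_x).$$
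If $L$ is close enough to $K$, the last two terms have a nonpositive sum, and the first is at most $I(p,K)$. ∎

For nearby kernels with the prescribed supports, $I$ depends only on the rows indexed by $S$.

### 4.2 Nested Cycles with a Clock

PROOF OF THEOREM 3.4. Put $T=2^k$ and $n=N-k$. Consider the two cyclic words of length $T$
$$w^0=0\;0^{T/2}\,(10)^{T/4-1}\;1,\qquad w^1=0\;1^{T/2}\,(01)^{T/4-1}\;1,$$
where the exponents on the right denote repetition. For $T=4$ they are $0001$ and $0111$. They agree at positions $0$ and $T-1$ and differ at every other position. Each contains the pairs $01$ and $10$ exactly $T/4$ times. The remaining $T/2$ pairs are $00$ in $w^0$ and $11$ in $w^1$.

Let the last $k$ units form a clock. For $t\in\mathbb Z_T$ and $u\in\{0,1\}^n$, set
$$x(t,u)=(w^{u_1}_t,\dots,w^{u_n}_t,e_t,\dots,e_{t+k-1}).$$
This state determines $t$. It also determines $u$, unless $t\in\{0,T-1\}$, in which case it does not depend on $u$.

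For $\alpha\in(0,1)^n$, let the chain move from $x_0:=x(0,u)$ to $x(1,u)$ with probability $\mu_\alpha(u)$. For $t\ne0$, it moves from $x(t,u)$ to $x(t+1,u)$. All other states lead to $x_0$. Since $x(1,u)=(u,e_1,\dots,e_k)$, the kernel is parallel. It has one closed class, and varying $\alpha$ gives all parallel rows with these supports on that class.

In the stationary regime, the phase $t$ is uniform and the label $u$ of the current round has distribution $\mu_\alpha$. For $\nu\le n$, this gives
$$P_\nu=\begin{pmatrix}(1-\alpha_\nu)/2&1/4\\1/4&\alpha_\nu/2\end{pmatrix}.$$
Write $\xi_\nu=2\alpha_\nu-1$ and
$$\kappa(\xi)=\ln2-\eta\!\left(\frac{1+\xi}2\right)=\sum_{j\ge1}\frac{\xi^{2j}}{2j(2j-1)}.$$
Then $G(P_\nu)=\ln2-\frac12\kappa(\xi_\nu)+\kappa(\xi_\nu/2)$ and $H(p,K)=\frac1T\sum_{\nu\le n}\eta(\alpha_\nu)$. Consequently,
$$I=N\ln2-\frac nT\ln2-\sum_{\nu\le n}\left[\left(\frac12-\frac1T\right)\kappa(\xi_\nu)-\kappa(\xi_\nu/2)\right].$$
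The series shows that $\kappa(\xi/2)<\kappa(\xi)/4$ for $\xi\ne0$. As $T\ge4$, the unique maximum is at $\alpha=(\frac12,\dots,\frac12)$. Lemma 4.1 completes the proof. ∎

### 4.3 A Ring with $2N$ Branching States

PROOF OF THEOREM 3.1(iii). Put $M=12N^7$. We arrange $2N$ *gates* in a ring. Gate $j\in\mathbb Z_{2N}$ consists of the two paths
$$z_j\to x^{j,\pm}_1\to\dots\to x^{j,\pm}_M\to z_{j+1}.$$
Assign two gates to each unit. On the $M$ inner states of these paths, that unit repeats the following words.

| Gate | Path $+$ | Path $-$ | Cyclic averages of $(\sigma,\sigma\sigma')$ |
|---|---|---|---|
| first | $1110$ | $0001$ | $(\pm\frac12,\,0)$ |
| second | $111000$ | $001101$ | $(0,\,\pm\frac13)$ |

Choose all remaining bits, including those of the $z_j$, by independent fair coin tosses, with one exception: $x^{j,+}_1$ and $x^{j,-}_1$ share their random bits. These two states then differ in exactly one unit.

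There are $O(N^8)$ labelled states, and any two coincide with probability at most $2^{-(N-2)}$. Along a path, for a unit not assigned to its gate, the averages of $\sigma$ and of $\sigma\sigma'$ are each averages of $M+1$ independent fair signs. By Chebyshev's inequality, each exceeds $N^{-2}$ in absolute value with probability at most $N^4/M$. There are at most $8N^2$ such averages. For large $N$, we can therefore fix the bits so that all states are distinct and all these averages are at most $N^{-2}$ in absolute value.

For $\xi\in[-1,1]^{2N}$, let the chain take path $\pm$ at gate $j$ with probability $(1\pm\xi_j)/2$. Send all unused states to $z_0$. The kernel is parallel and has one closed class. Each round takes $2N(M+1)$ steps. If $j$ and $j'$ are the first and second gates of unit $\nu$, then, uniformly in $\xi$,
$$m_\nu=\frac{\xi_j}{4N}+O(N^{-2}),\qquad c_\nu=\frac{\xi_{j'}}{6N}+O(N^{-2}),\qquad H(p,K)\le\frac{\ln2}M.$$

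By (3), the deficit $N\ln2-I$ is $O(N^{-3})$ at $\xi=0$. On the boundary of the cube it is at least a positive constant times $N^{-2}$. For large $N$, the continuous function $I$ thus attains its maximum at an interior point, where all $2N$ states $z_j$ branch. By Lemma 4.1, this chain is a local maximizer in $\mathrm{SMC}$, and hence also in $\mathrm{SMC}_{\rm par}$. ∎

### 4.4 Three Completely Connected Layers

PROOF OF THEOREM 3.3(i). Let $n$ be the largest power of two with $4(n-1)^2\le N$. Then $n\ge4$ and $n>\sqrt N/4$. Let $\chi_u$, $u\in\mathbb Z_{n-1}$, be the nonconstant rows of the Sylvester Hadamard matrix of order $n$. These sign vectors are orthogonal to one another and to the constant vector.

Index $4(n-1)^2$ of the units by the pairs $(u,s)$ with
$$u\in\mathbb Z_{n-1}^3,\quad u_0+u_1+u_2=0,\qquad s\in\{\pm1\}^3,\quad s_0s_1s_2=1.$$
Any further units copy the first one. For $i\in\mathbb Z_3$ and $1\le j\le n$, let $x_{i,j}$ be the state with spin $s_i\chi_{u_i}(j)$ at unit $(u,s)$. On the indexed units, two such vectors with different labels have inner product $0$ or $-4(n-1)$. The $3n$ states are therefore distinct.

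From $x_{i,j}$, move to a uniformly chosen state of layer $i+1$. Send all other states to $x_{0,1}$. The entropy rate is $\ln n$, and every $P_\nu$ is uniform.

A nearby stationary chain with the same supports has edge measure $P+\Delta$. Here $\Delta$ consists of three $n\times n$ blocks $\Delta_i$, from layer $i$ to layer $i+1$. Each block has total sum zero, since each layer has mass $1/3$. Let $\delta_i$ be the vector of row sums of $\Delta_i$. By stationarity, its column sums are $\delta_{i+1}$. The moments of unit $(u,s)$ are
$$m_{u,s}=\sum_is_i\,\chi_{u_i}^{\top}\delta_i,\qquad c_{u,s}=\sum_is_{i+2}\,\chi_{u_i}^\top\Delta_i\chi_{u_{i+1}}.$$
Square these expressions and sum over the indexed units. The mixed terms cancel in the sum over $s$, and each pair $(u_i,u_{i+1})$ occurs for exactly one $u$. With Euclidean norms, Parseval's identity gives
$$\sum m_{u,s}^2=4n(n-1)\|\delta\|^2,\qquad\sum c_{u,s}^2=4n^2\|\Delta\|^2-8n\|\delta\|^2.$$
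Since $n\ge4$, the two sums add up to at least $4n^2\|\Delta\|^2$.

By (2), the marginal entropies of the indexed units fall by at least $2n^2\|\Delta\|^2-O(\|\Delta\|^3)$ in total. Those of the further units cannot rise. On the other hand,
$$G(P+\Delta)\ge H(P+\Delta)-\ln(3n)=\ln n-\tfrac32n^2\|\Delta\|^2+O(\|\Delta\|^3).$$
The change in $I$ is thus at most $-\frac12n^2\|\Delta\|^2+O(\|\Delta\|^3)$, and Lemma 4.1 applies. ∎

### 4.5 Two Branching States

We outline the construction for Theorem 3.3(ii). To approach the bound of Corollary 3.2, we let the chain alternate between an almost uniform jump and a deterministic return. The branching states are $\mathbf0=(0,\dots,0)$ and $\mathbf1=(1,\dots,1)$. Given a set $\Gamma\subset\Omega$ with $\mathbf1\in\Gamma$ and $\mathbf0\notin\Gamma$, define
$$K_{\mathbf0}=\mu_\alpha,\qquad K_{\mathbf1}=\mu_\beta,\qquad K_y=\begin{cases}\delta_{\mathbf1},&y\in\Gamma\setminus\{\mathbf1\},\\ \delta_{\mathbf0},&y\notin\Gamma\cup\{\mathbf0\},\end{cases}\tag{4}$$
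where $\delta_x$ is the point mass at $x$.

We take $\alpha_\nu$ near $1/2$ and $\beta_\nu$ slightly below $1/2$. The two product distributions then concentrate on disjoint sets. We can therefore choose $\Gamma$ so that the chain almost always returns to the branching state it has just left.

The rare exceptions have almost no direct effect on $I$. However, the ratio of their probabilities determines how time is divided between $\mathbf0$ and $\mathbf1$. The choice of $\Gamma$ lets us prescribe this ratio as a function of $(\alpha,\beta)$. We use that freedom to cancel the gradient of $I$ and to make its second variation negative. The state $\mathbf1$ is visited so seldom that the bias of $\beta$ costs only $o(1)$ in entropy.

## 5 Discussion

For stationary parallel chains, two notions of near determinism come apart. Every local maximizer is deterministic at all but $2N$ states of positive probability. Yet the chain may spend half of its time at the exceptional states and draw almost $N$ fresh random bits at each visit. The parallel constraint is responsible for this. Once correlated updates are allowed, Theorem 3.1(i) shows that such a chain can always be improved.

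These results concern the existence of local maximizers. We have not estimated their basins of attraction, and we do not claim that the random search of [4] is likely to reach them. Theorem 3.4 does show that the absence of states with more than two successors in those simulations cannot be explained by local optimality alone, even for four units.

The bounded term in $h(N)=\frac12\ln N+O(1)$ remains undetermined, as does the analogue of $h_{\rm par}(N)$ for larger alphabets.

## Appendix A: Proofs

PROOF OF THEOREM 3.1(i) AND (ii). The set $S=\operatorname{supp}p$ is a union of closed classes $S_1,\dots,S_k$. For each $x\in S$ we choose a vector space $E_x\subset\mathbb R^\Omega$ containing $K_x$.

In case (i), $E_x$ consists of all vectors supported in $\operatorname{supp}K_x$. In case (ii), we take $E_x=\mathbb RK_x$ if $x$ does not branch. If it branches, we pick one unit $\nu$ with $0<K^{(\nu)}(1|x)<1$ and take the two-dimensional space
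$$E_x=\Big\{y\mapsto g(y_\nu)\prod_{\nu'\ne\nu}K^{(\nu')}(y_{\nu'}|x)\ :\ g\in\mathbb R^{\{0,1\}}\Big\}.$$
In both cases the claim is that $\sum_{x\in S}(\dim E_x-1)\le2N$.

Suppose that this fails. The arrays $\Delta$ with $\Delta(x,\cdot)\in E_x$ for $x\in S$, and with zero rows elsewhere, then form a space of dimension greater than $|S|+2N$. Impose the following linear conditions:

(a) the row sum and the column sum of $\Delta$ agree at every $x\in S$;

(b) the entries of $\Delta$ sum to zero on every $S_i\times S_i$;

(c) $\Delta_\nu(0,1)=\Delta_\nu(1,1)=0$ for every $\nu$, where $\Delta_\nu$ is formed in the same way as $P_\nu$.

Since $\Delta$ is supported in $\bigcup_iS_i\times S_i$, the equations (a) have rank at most $|S|-k$. The total rank is thus at most $|S|+2N$, so there is a solution $\Delta\ne0$. Together, (a), (b) and (c) imply that $\Delta_\nu=0$ for all $\nu$.

For small $\varepsilon>0$, the arrays $P^\pm=P\pm\varepsilon\Delta$ are edge measures of stationary chains $(p^\pm,K^\pm)$, where we leave the rows outside $S$ unchanged. These chains are parallel in case (ii), and they tend to $(p,K)$ as $\varepsilon\to0$. They have the same $P_\nu$ as $(p,K)$.

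For $x\in S$, we have $p(x)K_x=\frac12p^+(x)K_x^++\frac12p^-(x)K_x^-$. Strict concavity of entropy gives
$$G(P)\ge\tfrac12G(P^+)+\tfrac12G(P^-),$$
with equality only if $K^+_x=K^-_x=K_x$ throughout $S$. In that event $\Delta(x,y)=\delta(x)K(y|x)$ for some vector $\delta$, and $\delta K=\delta$ by (a). On each $S_i$, such a vector is a multiple of $p$, so (b) forces $\delta=0$. This contradicts $\Delta\ne0$.

The inequality is therefore strict. One of the two chains has larger interaction than $(p,K)$, contrary to local maximality. ∎

For the remaining proof we need Hoeffding's inequality [7]. If $Y_i$ are independent and $Y_i$ takes values in an interval of length $w_i$, then
$$\operatorname{Prob}\Big\{\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\ge u\Big\}\le2\exp\Big(-2u^2\Big/\sum_iw_i^2\Big).$$
Standard random rounding then replaces a randomized return rule by a deterministic one.

**LEMMA A.1.** *For all sufficiently large $N$ and every $\gamma:\Omega\to[0,1]$, there is a set $\Gamma$ with $\{\gamma=1\}\subset\Gamma\subset\{\gamma>0\}$ and*
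$$\Big|\mu_\theta(\Gamma)-\sum_y\mu_\theta(y)\gamma(y)\Big|\le0.8^N\qquad\text{for all }\theta\in[0.4,0.6]^N.$$

PROOF. Include each $y$ in $\Gamma$ independently with probability $\gamma(y)$. At a vertex $\theta$ of the box, $\sum_y\mu_\theta(y)^2=0.52^N$. The estimate therefore fails there with probability at most $2\exp(-2(0.64/0.52)^N)$. For large $N$, some $\Gamma$ satisfies it at all $2^N$ vertices. The expression inside the absolute value is affine in each $\theta_\nu$, so the estimate extends to the box. ∎

PROOF OF THEOREM 3.3(ii). All asymptotic statements refer to $N\to\infty$, with absolute implied constants. Put
$$\ell=\ln N,\qquad r=\frac{\ell}{\sqrt N},\qquad\lambda=r\ell,\qquad\beta^*=\frac12-6r.$$
We write $\alpha_\nu=\frac12+a_\nu$ and $\beta_\nu=\beta^*+b_\nu$. Let $\mathcal B$ be the closed Euclidean ball of radius $N^{-3}$ about the origin in the variables $(a,b)\in\mathbb R^{2N}$.

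*Step 1: The contribution of one unit.* In this step $\alpha,\beta,a,b$ are scalars. Let $Q=Q(\pi,\alpha,\beta)$ be the distribution on $\{0,1\}^2$ with
$$Q(0,0)=(1-\pi)(1-\alpha),\qquad Q(1,1)=\pi\beta,\qquad Q(0,1)=Q(1,0).$$
Define
$$F(\pi,\alpha,\beta)=G(Q)-\frac{1-\pi}2\eta(\alpha)-\frac\pi2\eta(\beta).$$
With
$$R(u,v)=\varphi(u)+2\varphi\!\left(\frac{1-u-v}2\right)-\varphi\!\left(\frac{1+u-v}2\right)-\varphi\!\left(\frac{1-u+v}2\right),$$
we have
$$F=\beta\varphi(\pi)+\Big[R\big((1-\pi)(1-\alpha),\pi\beta\big)+\pi\varphi(\beta)-\frac{1-\pi}2\eta(\alpha)-\frac\pi2\eta(\beta)\Big].\tag{5}$$
The bracket is analytic near $(0,\frac12,\frac12)$ and does not depend on $N$. At $\pi=0$ it does not depend on $\beta$.

Set
$$\pi(z)=\frac{re^z}{1+re^z},\qquad f(z,a,b)=F\big(\pi(z),\tfrac12+a,\beta^*+b\big).$$
We have $\pi'=\pi(1-\pi)$, $\pi(0)\sim r$ and $\ln(1/\pi(0))\sim\ell/2$. By (5), the derivatives of $f$ of order at most three are $O(1)$ on a fixed neighbourhood of the origin. From now on, subscripts on $f$ denote derivatives at the origin. Again by (5),
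$$f_z=(\tfrac14+o(1))\lambda,\qquad f_a=O(1),\qquad f_b,\ f_{zz},\ f_{za},\ f_{zb}=O(\lambda).\tag{6}$$

At $(\frac12,0)$, the second derivatives of $R$ are $R_{uu}=-\frac83$, $R_{uv}=-\frac{10}3$ and $R_{vv}=-\frac23$. With $\pi=\pi(0)$, it follows that
$$\begin{aligned}
f_{aa}&=(1-\pi)^2\big(-\tfrac83+o(1)\big)+2(1-\pi)&&=-\tfrac23+o(1),\\
f_{ab}&=\pi(1-\pi)\big(\tfrac{10}3+o(1)\big)&&=\big(\tfrac{10}3+o(1)\big)r,\\
f_{bb}&=\pi^2\big(-\tfrac23+o(1)\big)-\pi\frac{1-2\beta^*}{2\beta^*(1-\beta^*)}&&=\big(-\tfrac{74}3+o(1)\big)r^2.
\end{aligned}$$
Since $2\cdot74>10^2$, there is an absolute constant $c>0$ such that, for large $N$,
$$\tfrac12\big(f_{aa}a^2+2f_{ab}ab+f_{bb}b^2\big)\le-c\,(a^2+r^2b^2).\tag{7}$$

*Step 2: Coupling the units.* For $a,b\in\mathbb R^N$, put $A=\sum_\nu a_\nu$ and $B=\sum_\nu b_\nu$. Define
$$U(a)=1+sA-t\,(A^2-\|a\|^2),\qquad W(b)=1+s'B+t'(B^2-\|b\|^2),$$
where
$$s=-\frac{f_a}{Nf_z}=O\!\left(\frac1{\sqrt N\,\ell^2}\right),\qquad s'=\frac{f_b}{Nf_z}=O\!\left(\frac1N\right),\qquad t=\frac1{N\ell^3},\qquad t'=N^{-7/4}.$$
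Both polynomials are affine in each coordinate, and both equal $1+o(1)$ on $\mathcal B$. On $\mathcal B$, set
$$z(a,b)=\ln U(a)-\ln W(b),\qquad J(a,b)=\sum_\nu f\big(z(a,b),a_\nu,b_\nu\big).$$
The choice of $s$ and $s'$ makes the gradient of $J$ vanish at the origin.

The linear and quadratic Taylor terms of $z$ are
$$z_1=sA-s'B,\qquad z_2=t\|a\|^2+t'\|b\|^2-tA^2-t'B^2-\tfrac12s^2A^2+\tfrac12s'^2B^2.$$
The quadratic Taylor term of $J$ is
$$J_2=Nf_zz_2+\frac N2f_{zz}z_1^2+z_1(f_{za}A+f_{zb}B)+\frac12\sum_\nu\big(f_{aa}a_\nu^2+2f_{ab}a_\nu b_\nu+f_{bb}b_\nu^2\big).$$
Both $|z_1|$ and $(|A|+|B|)/N$ are $O\big(|A|/(\sqrt N\ell^2)+|B|/N\big)$. Hence (6) and (7) give
$$J_2\le Nf_z\left[t\|a\|^2+t'\|b\|^2-tA^2-t'B^2+O\!\left(\frac{A^2}{N\ell^4}+\frac{B^2}{N^2}\right)\right]-c\,\big(\|a\|^2+r^2\|b\|^2\big).$$
For large $N$, the error term is absorbed by $-tA^2-t'B^2$. Moreover, $Nf_zt=o(1)$ and $Nf_zt'=O(\ell^2N^{-5/4})=o(r^2)$. Since $r^2=\ell^2/N$, we conclude that
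$$J_2\le-\frac{\|a\|^2+\|b\|^2}{N}.$$

On $\mathcal B$, the first and second derivatives of $U$ and $W$ along any unit vector are $O(1)$, and their third derivatives vanish. The third derivative of $J$ along any unit vector is therefore $O(N)$. Taylor's theorem gives
$$J(a,b)\le J(0,0)-N^{-7}+O(N^{-8})\qquad\text{on }\partial\mathcal B.\tag{8}$$

*Step 3: The return rule.* Put $\tau=e^{-\ell^2}$, which tends to zero faster than any power of $1/N$. Let $|y|$ be the number of ones in $y$, and define
$$Z_0=\{y:\ \big||y|-N/2\big|\le2rN\},\qquad Z_1=\{y:\ \big||y|-N\beta^*\big|\le2rN\}.$$
These sets are disjoint, and for large $N$ they contain neither $\mathbf0$ nor $\mathbf1$. For $(a,b)\in\mathcal B$ we have $|A|,|B|\le rN$, so Hoeffding's inequality yields
$$\mu_\alpha(\Omega\setminus Z_0)\le2\tau^2,\qquad\mu_\beta(\Omega\setminus Z_1)\le2\tau^2.\tag{9}$$

Define
$$\gamma(y)=\begin{cases}\tau r\,U(y-\tfrac12\mathbf1),&y\in Z_0,\\ 1-\tau\,W(y-\beta^*\mathbf1),&y\in Z_1,\\ 1,&y=\mathbf1,\\ 0,&\text{otherwise.}\end{cases}$$
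Since $rN=\ell\sqrt N$, the bounds on $s,s',t,t'$ show that the values of $U$ and $W$ used here are $1+O(1/\ell)$. Thus $0\le\gamma\le1$ for large $N$. Fix a set $\Gamma$ as in Lemma A.1. It contains $\mathbf1$ but not $\mathbf0$, and it does not depend on $(a,b)$.

Because $U$ and $W$ are affine in each coordinate,
$$\sum_y\mu_\alpha(y)\,U(y-\tfrac12\mathbf1)=U(a),\qquad\sum_y\mu_\beta(y)\,W(y-\beta^*\mathbf1)=W(b).$$
The values of $U$ and $W$ in these sums are $O(N)$ on all of $\Omega$. Together with (9) and Lemma A.1, this shows that, uniformly on $\mathcal B$,
$$\mu_\alpha(\Gamma)=\tau r\,U(a)+O(N\tau^2),\qquad\mu_\beta(\Omega\setminus\Gamma)=\tau\,W(b)+O(N\tau^2).\tag{10}$$

*Step 4: The interaction of the chain.* For $(a,b)\in\mathcal B$, let $K$ be the kernel (4). It is parallel and irreducible. Let $p$ be its stationary distribution. Every $P_\nu$ is strictly positive, because the rows $K_{\mathbf0}$ and $K_{\mathbf1}$ have full support.

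For $y\notin\{\mathbf0,\mathbf1\}$,
$$p(y)=p(\mathbf0)\mu_\alpha(y)+p(\mathbf1)\mu_\beta(y).\tag{11}$$
Summing over these states gives
$$\tfrac12\le p(\mathbf0)+p(\mathbf1)\le\tfrac12+O(0.6^N).\tag{12}$$
The stationary flows into and out of $\Gamma$ are equal, so
$$p(\mathbf0)\,\mu_\alpha(\Gamma)=p(\mathbf1)\,\mu_\beta(\Omega\setminus\Gamma).$$
By (10), the ratio $p(\mathbf1)/p(\mathbf0)$ is $re^{z(a,b)}+O(N\tau)$. With $\pi=\pi(z(a,b))$, we obtain
$$p(\mathbf0)=\frac{1-\pi}2+O(N\tau),\qquad p(\mathbf1)=\frac\pi2+O(N\tau).\tag{13}$$

Apart from mass $O(\tau)$, the first summand in (11) is sent to $\mathbf0$ and the second to $\mathbf1$. The edge measure is therefore within $O(N\tau)$, in total variation, of
$$\frac{1-\pi}2\big(\delta_{\mathbf0}\otimes\mu_\alpha+\mu_\alpha\otimes\delta_{\mathbf0}\big)+\frac\pi2\big(\delta_{\mathbf1}\otimes\mu_\beta+\mu_\beta\otimes\delta_{\mathbf1}\big).$$
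In particular, $P_\nu=Q(\pi,\alpha_\nu,\beta_\nu)+O(N\tau)$. The entropy rate is exactly
$$H(p,K)=p(\mathbf0)\sum_\nu\eta(\alpha_\nu)+p(\mathbf1)\sum_\nu\eta(\beta_\nu).\tag{14}$$
Since $|\varphi(u)-\varphi(v)|=O(\sqrt{|u-v|})$ on $[0,1]$, it follows that, uniformly on $\mathcal B$,
$$I(p,K)=J(a,b)+O\big(N\sqrt{N\tau}\big)=J(a,b)+o(N^{-7}).\tag{15}$$

*Step 5: The maximizer and its entropy.* By (8) and (15), for large $N$ the continuous function $I$ attains its maximum over $\mathcal B$ at an interior point. Every parallel kernel with the same row supports has the form (4), with the same $\Gamma$. By Lemma 4.1, this point is a local maximizer in $\mathrm{SMC}_{\rm par}$. Its branching states are $\mathbf0$ and $\mathbf1$, each with $2^N$ successors.

Finally, $\eta(\theta)\ge\ln2-4(\theta-\frac12)^2$ for $\theta\in[0,1]$. On $\mathcal B$ we have $p(\mathbf1)=O(r)$ by (13), and $|\beta_\nu-\frac12|=O(r)$. Thus (12) and (14) give
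$$H(p,K)\ge\frac N2\ln2-O(N^{-6})-O(Nr^3)=\frac N2\ln2-O\!\left(\frac{\ln^3N}{\sqrt N}\right).$$
Corollary 3.2 supplies the matching upper bound for $h_{\rm par}(N)$. ∎
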